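# Exactly bias-optimal measures of skewness and tail weight for regular shape families

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measure of skewness or tail weight should respect the convex ordering of distributions, and it should resist outliers. We ask how much robustness the first requirement costs. An example shows that it can cost almost everything. Under explicit conditions on the shapes and crossings of the densities, it costs nothing. We introduce a model-free curve of saddle values of three-quantile ratios, and prove that the largest gap between two such curves then equals the total variation distance between the two shapes. This determines all attainable maximum bias curves. Every invariant functional that increases along the family is matched by an order-respecting one, at all parameter values and contamination levels simultaneously. The conditions hold for the Pearson type III family (gamma shape above one) and for Student, Johnson, Tukey ($h\le 1$), exponential power and generalized Pareto ($\xi>-1$) tails. For skewness with continuous densities, and for symmetric tails, the associated test also attains the exact limiting minimax risk at the critical number of outliers.

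*Keywords:* Tail weight; Skewness; Convex ordering; Minimax bias; Robust testing

## 1. Introduction

Most robust measures of shape are built from the kernel

$$k(x_1,x_2,x_3)=\frac{(x_3-x_2)-(x_2-x_1)}{x_3-x_1}. \tag{1.1}$$

Hinkley (1975) evaluates it at three quantiles, and the medcouple of Brys et al. (2004) is a median of such values. Brys et al. (2006) applied both to each half of a distribution and obtained measures of left and right tail weight. These have a clear meaning because they respect the orderings of van Zwet (1964) and MacGillivray and Balanda (1988). Their influence functions are bounded, and their breakdown values reach 12.5%.

These properties do not say how many outliers it takes to make a light tail look heavier than a heavy one, or whether another measure could do better. For location, Huber (1964) settled the corresponding question: at symmetric unimodal models the median, which respects the stochastic ordering, has the smallest possible maximum bias. We know of no such result for shape. Later work studies the ordering or breakdown properties of particular measures (Eberl and Klar, 2019; Elamir, 2026). The optimally robust generalized Pareto estimators of Ruckdeschel and Horbenko (2013) concern shrinking neighborhoods and a known threshold. At a fixed contamination level, general lower bounds and minimum distance estimators are available (Yatracos, 1985; Donoho and Liu, 1988; He and Simpson, 1993; Chen et al., 2016), but those estimators need not respect any ordering.

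We show that the ordering can be a severe restriction (Theorem 2). Our main result is that it is no restriction for *regular* pairs of distributions, which are defined by unimodality-type conditions and a limit on the number of density crossings. For such pairs, one value of an order-respecting curve separates the two shapes whenever any method can (Theorem 3). This yields all attainable bias curves of a regular family (Theorem 4).

Section 2 defines the curves and Section 3 contains the optimality results. Section 4 treats finite samples, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Saddle curves and measures of shape

Distributions are arbitrary probability measures on $\mathbb R$, and affine maps are always increasing. We write $P\le_c P'$ if $P'$ is the image of $P$ under a continuous, strictly increasing, convex function defined on an interval of $P$-probability one. The *upper half* $P^+$ is the law of $P^{-1}(U)$, with $U$ uniform on $(1/2,1)$. The right tail ordering used by Brys et al. (2006) is $P^+\le_c P'^+$. Left tails are handled by reflection.

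For $0<r<1$ let $J_r(a,c)=\{a+s(c-a):r\le s\le1\}$. We define three *saddle curves*:

$$S_P(r)=\inf_a\Big[P(-\infty,a)+\sup_{c>a}P(J_r(a,c))\Big],\qquad R_P(r)=\tfrac12S_{P^+}(r),$$

$$K_P(r)=\inf_a\Big[\sup_{c<a}P(J_r(a,c))+\sup_{c>a}P(J_r(a,c))\Big].$$

Each belongs to a problem with its own notion of equal shape, written $P\sim P'$, and its own ordering $\preceq$.

| Problem | Curve $\Sigma$ | $P\sim P'$ | $P\preceq P'$ |
|---|---|---|---|
| (S) skewness | $S$ | $P'$ is an affine image of $P$ | $P\le_cP'$ |
| (R) right tail | $R$ | $P'^+$ is an affine image of $P^+$ | $P^+\le_cP'^+$ |
| (K) both tails | $K$ | $P'$ is an affine image of $P$ | $P^+\le_cP'^+$, and $P,P'$ have symmetric unimodal densities |

Statements about $\Sigma$ refer to all three problems. A functional $T$ is *invariant* if $P\sim P'$ implies $T(P)=T(P')$. It is *monotone* if, in addition, $P\preceq P'$ implies $T(P)\le T(P')$.

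**Proposition 1.** *If $P\sim P'$, then $\Sigma_P=\Sigma_{P'}$. If $P\preceq P'$, then $\Sigma_P\ge\Sigma_{P'}$.*

The curves are nonincreasing in $r$. Inverting them gives monotone measures of skewness and right tail weight with values in $[-1,1]$:

$$\mathrm{SK}_\alpha(P)=1-2\sup\{r:S_P(r)\ge\alpha\},\qquad \mathrm{RW}_\alpha(P)=\mathrm{SK}_\alpha(P^+),$$

where an empty supremum is $0$. Their sample versions are saddle values of (1.1).

**Proposition 2.** *For data $x_1<\dots<x_n$ and $1\le h=\lceil\alpha n\rceil<n$,*

$$\mathrm{SK}_\alpha=\max_{1\le i\le h}\ \min_{1\le j\le n-h}k(x_i,x_{i+j},x_{h+j}).$$

For $F$ on $(0,\infty)$ put $C_F(r)=\sup_{c>0}F[rc,c]$. This is Lévy's concentration function of $\log X$.

**Proposition 3.** *If $F$ has a nonincreasing density on $(0,\infty)$, then $S_F=C_F$. If $F$ has a unimodal density symmetric about $0$, then $K_F=C_{F^+}$.*

At a decreasing tail, $\mathrm{RW}_{1/2}$ is therefore a function of the length of the shortest half of the log-excesses over the median. The shortest half is a classical robust measure of scale (Grübel, 1988; Martin and Zamar, 1993). The infimum over $a$ protects it against a corrupted origin.

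## 3. Robustness properties

Let $d(P,F)=\sup_A|P(A)-F(A)|$. Thus $d(P,F)\le\varepsilon$ means that at most a fraction $\varepsilon$ of $F$ has been replaced. We write $\|\cdot\|$ for the supremum norm, both for curves and for distribution functions.

### 3.1. Maximum bias and breakdown value

**Theorem 1.** *For all $P$ and $F$,*

$$\|\Sigma_P-\Sigma_F\|\le\min\{d(P,F),\,4\|P-F\|\}.$$

The new measures thus react to contamination as quantiles do. If $d(P,F)\le\varepsilon$, then

$$\mathrm{RW}_{\alpha-2\varepsilon}(F)\le \mathrm{RW}_\alpha(P)\le \mathrm{RW}_{\alpha+2\varepsilon}(F),$$

and the same holds for $\mathrm{SK}$ with $\varepsilon$ in place of $2\varepsilon$.

For $n$ distinct observations, $S(r)\ge1-1/n$ near $r=0$ and $S(r)\le1/n$ near $r=1$. The upper half satisfies these bounds with $2/n$. Hence $\mathrm{SK}_{1/2}$ stays bounded away from $\pm1$ when fewer than $n/2-1$ points are replaced, and $\mathrm{RW}_{1/2}$ does so for fewer than $n/4-1$ points.

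### 3.2. The cost of respecting the ordering

Define the *shape distance*

$$D(F,G)=\inf\{d(F',G'):F'\sim F,\ G'\sim G\}.$$

For $\varepsilon>D/2$, contamination can make the two shapes identical. For $\varepsilon<D/2$ they remain distinct, but a monotone functional need not detect this.

**Theorem 2.** *In problem (S), for every $\eta>0$ there are continuous distributions $F\le_cG\le_cP$ with interval supports such that $D(F,G)>1-\eta$ and $d(P,F)<\eta$.*

Here the invariant functional $D(\cdot,F)$ separates $F$ from $G$ under nearly 50% contamination. Yet every monotone $T$ has $T(P)\ge T(G)$, so a fraction $\eta$ of outliers defeats all of them. Some regularity is therefore needed.

We call $(F,G)$, with densities $f$ and $g$, a *skew pair* if $F\le_cG$ and the following hold.

* **(A1)** Each density is continuous on $\mathbb R$ and positive exactly on an interval, on which its reciprocal is strictly convex.
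* **(A2)** For the density $\tilde g$ of any affine image of $G$, the set $\{f=\tilde g>0\}$ is finite and $f-\tilde g$ changes sign at most three times.

We call distributions $(F,G)$ on $(0,\infty)$ a *tail pair* if the following hold.

* **(B1)** The density $f$ is continuous on $(0,\infty)$ and positive exactly on some $(0,\omega)$, $\omega\le\infty$. There it is continuously differentiable and strictly decreasing, and $xf(x)$ first strictly increases and then strictly decreases. The same holds for $g$, with its own $\omega$.
* **(B2)** For every $\tilde g(x)=sg(sx)$, $s>0$, the set $\{f=\tilde g>0\}$ is finite and $\{f>\tilde g\}$ is an interval.

Convexity of $1/f$ describes the convex measures of Borell (1975) and is weaker than log-concavity. No moments are required.

A pair is *regular* for (S) if it is a skew pair or consists of affine images of the members of a tail pair. It is regular for (R) if the upper halves are affine images of the members of a tail pair. It is regular for (K) if it is regular for (R) and both distributions are symmetric.

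**Theorem 3.** *For every regular pair there is an $r_0\in(0,1)$ with*

$$\Sigma_F(r_0)-\Sigma_G(r_0)=\|\Sigma_F-\Sigma_G\|=D(F,G), \tag{3.1}$$

*and the infimum defining $D$ is attained. If $\varepsilon,\varepsilon'\ge0$ and $\varepsilon+\varepsilon'\ge D(F,G)$, then there are $P\sim P'$ with $d(P,F)\le\varepsilon$ and $d(P',G)\le\varepsilon'$.*

By Theorem 1, the monotone functional $-\Sigma_P(r_0)$ separates the $\varepsilon$-neighborhoods of $F$ and $G$ for every $\varepsilon<D/2$. For $\varepsilon\ge D/2$ no invariant functional does.

### 3.3. Attainable bias curves

A family $(F_\theta)_{\theta\in\Theta}$, $\Theta\subset\mathbb R$, is *regular* if $(F_\theta,F_{\theta'})$ is regular whenever $\theta<\theta'$. Write $\Sigma_\theta=\Sigma_{F_\theta}$ and $\Delta(\theta,\theta')=\|\Sigma_\theta-\Sigma_{\theta'}\|$. Functionals and bounds may take infinite values.

**Theorem 4.** *Let the family be regular. Suppose $\ell(\theta,\varepsilon)\le\tau(\theta)\le u(\theta,\varepsilon)$ for all $\theta$ and all $\varepsilon\ge0$, where $\tau$ is nondecreasing. The following are equivalent.*

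(a) *Some invariant $T$ satisfies $\ell(\theta,\varepsilon)\le T(P)\le u(\theta,\varepsilon)$ whenever $d(P,F_\theta)\le\varepsilon$.*

(b) *$\ell(\theta',\varepsilon')\le u(\theta,\varepsilon)$ whenever $\theta<\theta'$ and $\Delta(\theta,\theta')\le\varepsilon+\varepsilon'$.*

(c) *The monotone functional*

$$T^*(P)=\sup\{\ell(\theta',\varepsilon'):\Sigma_P\le\Sigma_{\theta'}+\varepsilon'\text{ on }(0,1)\}$$

*satisfies $\ell(\theta,\varepsilon)\le T^*(P)\le u(\theta,\varepsilon)$ whenever $\|\Sigma_P-\Sigma_\theta\|\le\varepsilon$.*

**Proof.** Theorem 3 gives (a)⇒(b), and Theorem 1 gives (c)⇒(a). Proposition 1 shows that $T^*$ is monotone.

For (b)⇒(c) we argue as in the extension theorem of McShane (1934). Let $\|\Sigma_P-\Sigma_\theta\|\le\varepsilon$. Then $(\theta,\varepsilon)$ enters the supremum, which gives the lower bound. Let $(\theta',\varepsilon')$ be any pair entering it. If $\theta'\le\theta$, then $\ell(\theta',\varepsilon')\le\tau(\theta')\le\tau(\theta)\le u(\theta,\varepsilon)$. If $\theta'>\theta$, then $\Sigma_\theta-\Sigma_{\theta'}\le\varepsilon+\varepsilon'$. By (3.1) this means $\Delta(\theta,\theta')\le\varepsilon+\varepsilon'$, so (b) applies. □

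Taking for $\ell$ and $u$ the extreme values of a given functional yields a complete class theorem.

**Corollary 1.** *Let $T$ be invariant and nondecreasing along a regular family. There is a monotone $T^*$, depending on $P$ only through $\Sigma_P$, that agrees with $T$ on the family. Its maximum upward and downward biases do not exceed those of $T$ at any $\theta$ or any $\varepsilon$.*

The calibration of $T^*$ depends on the family, whereas the curve does not.

**Corollary 2.** *For a regular family, the smallest value of $\sup_\theta\sup_{d(P,F_\theta)\le\varepsilon}|T(P)-\theta|$ over all invariant $T$ is*

$$B=\tfrac12\sup\{|\theta'-\theta|:\Delta(\theta,\theta')\le2\varepsilon\},$$

*and a monotone functional attains it. In problems (S) and (K), the same holds for the gross error neighborhoods $\{(1-\varepsilon)F_\theta+\varepsilon H\}$, $\varepsilon<1$, with $\varepsilon/(1-\varepsilon)$ in place of $2\varepsilon$.*

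## 4. Finite-sample behavior

Suppose $n$ observations are drawn independently, after which an adversary inspects them and replaces at most $m$. Let $P_n$ be the empirical distribution of the result. The *risk* of a test is the sum of its two worst-case error probabilities, with outer probabilities where needed.

### 4.1. Performance away from the threshold

**Theorem 5.** (a) *For every sampling distribution $F$, with probability at least $1-\gamma$,*

$$\|\Sigma_{P_n}-\Sigma_F\|\le\varepsilon_n:=\frac mn+4\sqrt{\frac{\log(2/\gamma)}{2n}}.$$

*For $F\sim F_\theta$, the functional in Theorem 4(c) then satisfies $\ell(\theta,\varepsilon_n)\le T^*(P_n)\le u(\theta,\varepsilon_n)$.*

(b) *Let $(F,G)$ be regular and $m/n<D/2$. Decide for $G$ when $\Sigma_{P_n}(r_0)<\{\Sigma_F(r_0)+\Sigma_G(r_0)\}/2$. For testing $\{F':F'\preceq F\}$ against $\{G':G\preceq G'\}$, this rule has risk at most $4\exp\{-n(D-2m/n)^2/32\}$.*

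(c) *If $\liminf m/n>D/2$, the minimax risk for testing $\{F'\sim F\}$ against $\{G'\sim G\}$ tends to one.*

### 4.2. Performance at the threshold

The transition occurs in a window of order $\sqrt n$ outliers, and the saddle curve remains optimal inside it. Put $\sigma_F^2=\Sigma_F(r_0)(1-\Sigma_F(r_0))$, and define $\sigma_G^2$ likewise, with $r_0$ as constructed in the proof of Theorem 3.

**Theorem 6.** *Let $(F,G)$ be a skew pair in problem (S), or a regular pair in problem (K). Let $m=nD/2-t\sqrt n+o(\sqrt n)$ with $t\in\mathbb R$. The minimax risk over all tests of $\{F'\sim F\}$ against $\{G'\sim G\}$ converges to*

$$\psi(t)=\inf_v\Big[\Phi\Big(\frac{v-t}{\sigma_F}\Big)+\Phi\Big(\frac{-v-t}{\sigma_G}\Big)\Big]. \tag{4.1}$$

*The test of Theorem 5(b), with its cutoff raised by $v/\sqrt n$, has limiting risk at most the expression in brackets.*

The lower bound already holds for two fully specified distributions, as in the setting of Huber (1965), although our adversary sees the data. It rests on a coupling problem for which Yu (2019) obtained related central limit theorems. We give a direct construction for densities.

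## 5. Examples

**Proposition 4.** *The Pearson type III family, indexed by its moment skewness in $(-2,2)$, consists of skew pairs. In each family below, any two members form a tail pair, with the lighter tail first:*

1. *generalized Pareto distributions with $\xi>-1$;*
2. *upper halves of Student distributions with $0<\nu\le\infty$ degrees of freedom;*
3. *densities proportional to $\exp(-x^\beta)$, $\beta>0$;*
4. *upper halves of Tukey's $Ze^{hZ^2/2}$, $0\le h\le1$, with $Z$ standard normal;*
5. *upper halves of Johnson's $\sinh(Z/\delta)$, $\delta>0$, and of their normal limit.*

This includes all the symmetric Student, Tukey $h$ and Johnson distributions compared by Brys et al. (2006). Table 1 evaluates (3.1) numerically. The first threshold limits every right tail measure, and the second limits every procedure with unknown location and scale.

**Table 1.** Contamination at which $G$ can no longer be distinguished from the normal distribution $F$ (rounded values)

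| $G$ | $r_0$ | $\max(C_{F^+}-C_{G^+})$ | Right tail | Both tails |
|---|---|---|---|---|
| Cauchy | 0.13 | 0.190 | 4.8% | 9.5% |
| Laplace | 0.19 | 0.112 | 2.8% | 5.6% |
| Student(3) | 0.17 | 0.071 | 1.8% | 3.5% |

These limits lie well below a breakdown value of 12.5%, and the existing measures fail earlier still. Numerically, lowering the third quartile of the normal and raising that of the Cauchy reverses their ranking with 2% contamination for RQW(0.75), and with 3% for the right medcouple. For RQW(0.875), moving the outer quantile with 4% contamination suffices.

## 6. Conclusion

Respecting the convex ordering can remove almost all resistance to outliers, but in regular families it removes none. There the saddle curve contains all the information needed to minimize contamination bias, and it gives the exact level at which two shapes become indistinguishable.

Our results concern worst-case bias and testing under contamination, and we make no efficiency claim at the uncontaminated model. The two-sided curve is shown to be monotone only among symmetric unimodal distributions, and Theorem 6 does not cover problem (R). Skewness within Tukey's $g$-family is also not covered. The proof uses (A2) only at the closest affine alignment, so that weaker condition would be enough.

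## Appendix

Write $M_P(a)$ for the bracket in the definition of $S_P(r)$. For $a<a'<c$ we have $J_r(a',c)\subset J_r(a,c)$, so

$$M_P(a')\le M_P(a)+P[a,a'). \tag{A.1}$$

Hence the infimum over $a$ may be restricted to any interval of probability one. For a finitely supported $P$ it may be restricted to the atoms.

**Proof of Proposition 1.** Invariance is immediate. Let $P'$ be the image of $P$ under a strictly increasing convex $\varphi$ on $I$, and fix $a\in I$ and $c>\varphi(a)$. If $x\le y$ are both mapped into $J_r(\varphi(a),c)$, convexity gives

$$\frac{x-a}{y-a}\ge\frac{\varphi(x)-\varphi(a)}{\varphi(y)-\varphi(a)}\ge r.$$

The preimage of $J_r(\varphi(a),c)$ is thus an increasing union of sets, each contained in some $J_r(a,y)$. Therefore $M_{P'}(\varphi(a))\le M_P(a)$ and $S_{P'}\le S_P$. This settles (S) and (R). For (K), Proposition 3 gives $K_P=S_{P^+}$ at symmetric unimodal densities. □

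**Proof of Proposition 2.** We have $S(r)\ge\alpha$ if and only if, for every $i\le h$, some $J_r(x_i,c)$ contains $h-i+1$ observations. This means that $x_{i+j}-x_i\ge r(x_{h+j}-x_i)$ for some $1\le j\le n-h$. Now use $k(x_1,x_2,x_3)=1-2(x_2-x_1)/(x_3-x_1)$. □

**Proof of Proposition 3.** In both cases $a=0$ gives the upper bound. In the first case the distribution function is concave on $[0,\infty)$, hence subadditive. For $a\ge0$ it follows that

$$F(a)+F(a+c)-F(a+rc)\ge F(c)-F(rc),$$

so $M_F(a)\ge C_F(r)$.

In the second case fix $c>0$, and let $I_a$ be the closed interval with center $(1-r)a$ and length $2rc$. The part of $[-c,c]$ to the left of $I_a$ is empty if $a\le-c$, and lies in $J_r(a,-c)$ otherwise. The part to the right is treated in the same way. So for every $P$,

$$K_P(r)\ge\inf_aP([-c,c]\setminus I_a). \tag{A.2}$$

Symmetry and unimodality give $F(I_a)\le F(I_0)$. Hence $K_F(r)\ge F[-c,c]-F(I_0)=F^+[rc,c]$. □

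**Proof of Theorem 1.** The curves $S$ and $K$ are inf-sups of probabilities of sets with three and four boundary points. This proves their bounds, with the constant $3$ for $S$. Since $P^+$ has distribution function $(2P-1)_+$, we also get $\|R_P-R_F\|\le3\|P-F\|$.

It remains to show that $d(P^+,F^+)\le2\varepsilon$ when $\varepsilon=d(P,F)<1/2$. The measure $P\wedge F$ has mass $1-\varepsilon$. Let $\mu$ be its uppermost part of mass $1/2-\varepsilon$, splitting an atom if necessary. Each of $P$ and $F$ exceeds $P\wedge F$ by a measure of mass $\varepsilon$, so $\mu\le\frac12P^+$ and $\mu\le\frac12F^+$. The upper halves thus share mass at least $1-2\varepsilon$. □

**Proof of Theorem 2.** Let $Y$ be uniform on $[2,2+w]$ with probability $1-\beta$, and uniform on $[2,16]$ otherwise. Let $X=Y^{4^j}$, with $j$ independent and uniform on $\{0,\dots,N-1\}$. Let $F,G,P$ be the laws of $X,X^2,X^4$. They have interval supports and are ordered as claimed, and $d(P,F)\le1/N$.

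Apart from mass $\beta$, the distributions $F$ and $G$ consist of $N$ equally weighted clusters near the points $2^{4^j}$ and $2^{2\cdot4^j}$, respectively. For integers $a<b<c$, the ratio $(2^c-2^b)/(2^b-2^a)$ has 2-adic valuation $b-a$. For three $F$-points this has the form $4^j-4^i$, and for three $G$-points it has the form $2(4^{j'}-4^{i'})$. These numbers never agree. So for small $w$, no affine map sends points of three distinct $G$-clusters into three distinct $F$-clusters.

Given an affine image $G'$ of $G$, join an $F$-cluster to a $G'$-cluster when they intersect. This bipartite graph has no matching of size three, so by König's theorem two vertices cover all its edges. If $A$ is the union of the $F$-clusters outside the cover, then $F(A)-G'(A)\ge1-2\beta-2/N$. Take $N$ large, $\beta$ small, and then $w$ small. □

**Proof of Theorem 3.** Proposition 1 and Theorem 1 give $\|\Sigma_F-\Sigma_G\|\le D$. For (3.1) it therefore suffices to find $r_0$ and representatives of the two shapes with $d(F,G)=\Sigma_F(r_0)-\Sigma_G(r_0)$.

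*Step 1: aligning a skew pair.* Put

$$V(\mu,s)=\int\big(f(x)-sg(sx+\mu)\big)_+dx.$$

This function is continuous and somewhere below one. It tends to one as $(\mu,\log s)$ leaves compact sets, because along subsequences the second distribution either concentrates at a point or loses all mass on bounded sets. So it has a minimum, which we may place at $(0,1)$. By (A2), $0<V(0,1)<1$.

By (A1), $g$ is unimodal and absolutely continuous. Both $g$ and $xg$ vanish at infinity and have integrable derivatives. Thus $sg(sx+\mu)$ has partial derivatives $g'$ and $(xg)'$ in $L^1$ at $(0,1)$. These vanish almost everywhere on $\{f=g\}$, because that set lies in $\{g=0\}$ apart from finitely many points. So $V$ has partial derivatives at its minimum, and

$$\int_{f>g}g'=\int_{f>g}(xg)'=0.$$

Let $x_1<\dots<x_q$, $q\le3$, divide the line into cells on which $f-g$ is alternately nonnegative and nonpositive, starting with either sign. Then $f(x_i)=g(x_i)$, and the two conditions become

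$$\sum_i(-1)^ig(x_i)=\sum_i(-1)^ix_ig(x_i)=0. \tag{A.3}$$

Suppose all $g(x_i)$ vanish. Then each of the intervals $\{f>0\}$ and $\{g>0\}$ lies in a single cell, so $V(0,1)$ is $0$ or $1$, a contradiction. Hence (A.3) has a nonzero solution. This forces $q=3$ and

$$g(x_1):g(x_2):g(x_3)=(x_3-x_2):(x_3-x_1):(x_2-x_1). \tag{A.4}$$

The same relation holds for $f$. Put $r_0=(x_2-x_1)/(x_3-x_1)$ and $A=(-\infty,x_1)\cup[x_2,x_3]$. Then $|F(A)-G(A)|=d(F,G)$.

*Step 2: the crossings form a global saddle point.* By (A.4), $(x-x_1)f(x)$ has the same value $\kappa>0$ at $x_2$ and $x_3$. The strictly convex function $1/f(x)-(x-x_1)/\kappa$ vanishes at these points. So $(x-x_1)f(x)$ exceeds $\kappa$ on $(x_2,x_3)$ and is below $\kappa$ outside $[x_2,x_3]$.

In the coordinate $\log(x-x_1)$, the density of $F$ is $(x-x_1)f(x)$, and the sets $J_{r_0}(x_1,c)$ are the intervals of one fixed length. Therefore $F(J_{r_0}(x_1,c))$ has its unique maximum at $c=x_3$. This gives $S_F(r_0)\le F(A)$.

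By (A.4) again, $(x_3-x)f(x)$ has equal values at $x_1$ and $x_2$. The same argument in the coordinate $\log(x_3-x)$ shows that $F[a,a+r_0(x_3-a)]$, $a<x_3$, has its unique maximum at $a=x_1$. Define

$$A^-(a)=(-\infty,a)\cup J_{r_0}(a,x_3)\quad(a<x_3),\qquad A^-(a)=(-\infty,x_3)\quad(a\ge x_3).$$

Then $M_P(a)\ge P(A^-(a))$ for every $P$, and $F(A^-(a))$ has its unique minimum $F(A)$ at $a=x_1$. Hence $S_F(r_0)=F(A)$, and likewise $S_G(r_0)=G(A)$. Proposition 1 gives $F(A)\ge G(A)$, which proves (3.1) for skew pairs.

*Step 3: tail pairs.* Let $p(y)=e^yf(e^y)$ and $q(y)=e^yg(e^y)$. These densities are absolutely continuous and unimodal, and they vanish at $\pm\infty$. As in Step 1, $\int(p(y)-q(y+s))_+dy$ has a minimum $V>0$, which we place at $s=0$, and it is differentiable there.

Write $\{p>q\}=(y_1,y_2)$. The vanishing derivative gives $q(y_1)=q(y_2)=:\kappa$, and by continuity $p(y_1)=p(y_2)=\kappa$. Both densities are positive exactly on intervals extending to $-\infty$. If $\kappa=0$, then $y_1=-\infty$ and both vanish beyond $y_2$. This gives $p\ge q$ everywhere, contradicting $V>0$. So $\kappa>0$, and (B1) yields

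$$(y_1,y_2)=\{p>\kappa\}=\{q>\kappa\}.$$

Under each density, this is the unique interval of its length with maximal probability. With $r_0=e^{y_1-y_2}$ we obtain $C_F(r_0)-C_G(r_0)=V$.

Proposition 3 now gives (3.1) in all three problems. In (S) the aligned pair is at distance $V$. In (K) its symmetrizations are at distance $V$. In (R), attaching a common lower half on $(-\infty,0]$ gives two distributions at distance $V/2$.

*Step 4: the last assertion.* Choose $w\in[0,1]$ with $wD\le\varepsilon$ and $(1-w)D\le\varepsilon'$. In (S) and (K), replace both aligned distributions by $(1-w)F+wG$. In (R), replace both aligned upper halves by $(1-w)F^++wG^+$, keeping each original lower half. Undoing the alignments gives $P$ and $P'$. □

**Proof of Corollary 2.** Apply Theorem 4 with the bounds $\theta\pm b$ for radii up to $\varepsilon$, and infinite bounds for larger radii. Condition (b) becomes $b\ge B$.

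The gross error neighborhoods of aligned $F$ and $G$ intersect when $(1-\varepsilon)\int\max(f,g)\le1$, that is, when $D\le\varepsilon/(1-\varepsilon)$. This gives the lower bound. Conversely, every $P$ in the neighborhood of $F_\theta$ satisfies $(1-\varepsilon)\Sigma_\theta\le\Sigma_P\le(1-\varepsilon)\Sigma_\theta+\varepsilon$. By (3.1), the monotone functional

$$\sup\{\theta':\Sigma_P\le(1-\varepsilon)\Sigma_{\theta'}+\varepsilon\}$$

then lies in $[\theta,\theta+2B]$. Subtract $B$; the case $B=\infty$ is trivial. □

**Proof of Theorem 5.** The uncontaminated empirical distribution satisfies $\Pr(\|F_n-F\|>x)\le2e^{-2nx^2}$ (Massart, 1990), and $d(P_n,F_n)\le m/n$. Parts (a) and (b) follow from Theorem 1, Proposition 1 and (3.1).

If two samples differ in at most $2m$ positions, the adversary can turn both into the same data set. Under any coupling of the samples, the probability of this event is therefore a lower bound for the risk of every test. For (c), take representatives whose distance is below $2\liminf m/n$, and couple them maximally in each coordinate. □

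**Proof of Theorem 6.** Align $F$ and $G$ as in the proof of Theorem 3, and let $A=\{f>g\}$. Then $F(A)=\Sigma_F(r_0)$ and $G(A)=\Sigma_G(r_0)$. Both lie in $(0,1)$, since the densities are positive at the crossings.

*Upper bound.* There are families $\mathcal A^-$ and $\mathcal A^+$ of unions of two intervals such that, for every $P$,

$$\inf_{E\in\mathcal A^-}P(E)\le\Sigma_P(r_0)\le\sup_{E\in\mathcal A^+}P(E).$$

In (S) they consist of the sets $A^-(a)$ and the sets $(-\infty,x_1)\cup J_{r_0}(x_1,c)$. In (K) they consist of the sets in (A.2) with $c=e^{y_2}$ and the sets $J_{r_0}(0,c')\cup J_{r_0}(0,c)$, $c'<0<c$.

After adding the limits at the ends of the parameter ranges, each family is compact in $L^1(F)$. Under $F$, its extremum is attained only at $A$, up to null sets. This follows from Steps 2 and 3 and, for (A.2), from the strict decrease in (B1).

Unions of two intervals form a Donsker class (van der Vaart, 1998, Chapter 19). Sets that are within $1/n$ of the extremum under $F_n$ therefore converge to $A$ in $L^1(F)$, in probability. Asymptotic equicontinuity then gives

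$$\Sigma_{F_n}(r_0)=F_n(A)+o_P(n^{-1/2}).$$

The same holds under $G$. The adversary changes the statistic by at most $m/n$, so the central limit theorem gives the bracket in (4.1). By invariance this bound is uniform over both hypotheses.

*Lower bound.* Fix $t'>t$. We first couple the numbers $N$ and $N'$ of $F$- and $G$-observations in $A$. Let $U$ be uniform on $(0,1)$, and let $U'=U+1-\psi(t')$ modulo one, a shift coupling as in Rüschendorf (1982). Take $N$ and $N'$ to be the respective binomial quantiles at $U$ and $U'$. On $\{U<\psi(t')\}$, the definition of $\psi$ gives $\sigma_F\Phi^{-1}(U)+t'\le\sigma_G\Phi^{-1}(U')-t'$. On that event,

$$N-N'\le nD-2t'\sqrt n+o_P(\sqrt n). \tag{A.5}$$

Next we match the observations in $A$. Put

$$\rho(\gamma)=\int_A((1+\gamma)g-f)_+\le\gamma\,G\{g<f<(1+\gamma)g\}=o(\gamma).$$

Choose $\gamma_n\to0$ with $\sqrt n\gamma_n\to\infty$ and $\sqrt n\rho(\gamma_n)\to0$. Draw $N$ points from $F(\cdot\mid A)$, and retain each with probability $\min\{1,(1+\gamma_n)g/f\}$. The number retained is

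$$n(1+\gamma_n)G(A)-n\rho(\gamma_n)+O_P(\sqrt n),$$

which exceeds $N'$ with probability tending to one.

Given the counts, the retained points are independent, and their law is within total variation distance $\rho(\gamma_n)/G(A)$ of $G(\cdot\mid A)$. Generate the $N'$ points of $G(\cdot\mid A)$ by maximal coupling with retained points, using fresh draws if these run out. All but $o_P(\sqrt n)$ of them coincide with distinct $F$-points.

On the complement of $A$ we have $f<g$ almost surely under $F$. Reversing the roles there matches all but $o_P(\sqrt n)$ of the remaining $n-N$ points of $F$.

Put matched points in the same positions, and apply a common uniform random permutation. The two samples then have laws $F^n$ and $G^n$, and they differ in at most $N-N'+o_P(\sqrt n)$ positions. By (A.5), this number is at most $2m$ with probability at least $\psi(t')-o(1)$. As in the proof of Theorem 5, that probability bounds every risk from below. Let $t'\downarrow t$ and use the continuity of $\psi$. □

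**Proof of Proposition 4.** *Pearson type III.* The family consists of the gamma laws with shape above one, their reflections, and the normal law. A gamma law with larger shape precedes one with smaller shape in $\le_c$ (van Zwet, 1964). Limits and reflection then order the whole family. The densities are continuous and strictly log-concave, which gives (A1).

On the common support, $(\log(f/\tilde g))'$ is a nonzero rational function whose numerator has degree at most two. So $f-\tilde g$ has at most three zeros there. At an endpoint where only one density vanishes, the sign of $f-\tilde g$ persists, weakly, beyond that endpoint. Where both vanish, both remain zero beyond it. Disjoint supports give one sign change. This proves (A2).

*Families 1–3.* Condition (B1) is elementary. Let primed parameters refer to the heavier tail. On the common support, $(\log(f/\tilde g))'$ has the sign of

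$$c+(\xi-\xi')x,\qquad c+(\nu'-\nu)x^2,\qquad c-x^{\beta-\beta'},$$

respectively, for some constant $c$. For $\nu=\infty$ it has the sign of $c-x^2$. So $f/\tilde g$ is strictly monotone, or strictly increases and then strictly decreases. If the support of $\tilde g$ ends first, the ratio increases to infinity there. In all cases (B2) follows.

*Families 4 and 5.* The densities are smooth, positive and strictly decreasing. Let $L=\log(xf(x))$ and $e=dL/d\log x$; both are unaffected by rescaling. We show that, at fixed $e$, $L$ strictly decreases as the tail gets heavier. Every critical value of $\log(f/\tilde g)$ is then positive. So this function has at most two zeros and is positive on an interval, which is (B2).

For Tukey's family put $w=z^2$ and $t=1/(1+hw)$. Then

$$L=\tfrac12(\log w-w)+\log t+\text{const},\qquad e=t(2t-1-w).$$

Thus $e$ changes sign once, which gives (B1). At fixed $e<1$ we have $w=2t-1-e/t$ and $h=(1-t)/(tw)$. The range $0\le h\le1$ corresponds to the interval $\{t\in(0,1]:2t^2\ge1+e\}$, on which $tw\ge1-t$. There

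$$(tw)^2\frac{dh}{dt}=-tw-(1-t)(4t-1)<0,\qquad 2tw\frac{dL}{dt}=1+w^2+(4t-2)(1-w)>0.$$

For the last inequality, use $t\ge1/2$ when $w\le1$, and $t\le1$ when $w>1$.

For Johnson's family put $v=z/\delta$, $t=\tanh v$, $b=v/t$ and $W=\delta^2vt$. Then

$$2L=\log(W/b)-Wb+\text{const},\qquad e=1-t^2-W.$$

Thus $e$ strictly decreases in $z$, which gives (B1). At fixed $e$, the variable $t$ ranges over an interval, and $\delta^2=(1-e-t^2)/(vt)$ decreases in $t$. The limit $t\to0$ is the normal law. With $b'=db/dt$,

$$2\frac{dL}{dt}=2v-\Big(\frac{2t}{W}+Wb'\Big)-\frac{b'}b.$$

Since $tb'=\cosh^2v-v\coth v\ge2v^2/3$, the term in parentheses is at least $2\sqrt{2tb'}>2v$. Hence $dL/dt<0$. □
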